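\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Exact asymptotics and optimal constants in variance bounds\\ for heavy-tailed product measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\lambda>3$, let $\mu_\lambda$ be the Pareto measure with density $(\lambda-1)x^{-\lambda}$ on $[1,\infty)$, and let $V_n$ be the supremum of $\Var_{\mu_\lambda^n}(f)$ over Euclidean $1$-Lipschitz functions $f:\R^n\to\R$. Feng proved that $V_n=\Theta(n^{2/(\lambda-1)})$. We prove that there is a constant $K(\lambda)$ such that
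\[
V_n=K(\lambda)\,n^{\frac{2}{\lambda-1}}-\varepsilon_n,\qquad 0\le\varepsilon_n\le\frac1{2(\lambda-3)},\qquad \varepsilon_n\to0 .
\]
Thus $V_n$ is a pure power up to a vanishing \emph{additive} error. The constant $K(\lambda)$ is obtained as a limit, and it is equivalent to $4/((\lambda-1)(\lambda-3))$ both as $\lambda\downarrow3$ and as $\lambda\to\infty$. For the gradient form of Feng's inequality we compute the optimal constant, for every $\lambda>3$ and every $n$, in terms of Bessel functions.

If $X_1,\dots,X_n$ are i.i.d.\ with finite variance and nonincreasing hazard rate, we also show that every $1$-Lipschitz $f$ satisfies
\[
\Var(f(X_1,\dots,X_n))\le\frac{24}{\pi^2}\Var(\max\{X_1,\dots,X_n\}).
\]
No smaller constant works for all Pareto laws and all $n$. Finally, we find the first-order asymptotics of the maximal variance under $\mu_\lambda^n$ for every $\ell_p$ metric, $1<p\le\infty$.
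\end{abstract}

\section{Introduction}

Lipschitz functions of independent samples concentrate uniformly in the dimension precisely when the common law satisfies a Poincar\'e inequality \cite{GRS}. For a law with polynomial tails, the fluctuations must therefore grow with the dimension. Deviation bounds in this setting were obtained from weak Poincar\'e inequalities by Barthe, Cattiaux and Roberto \cite{BCR}, and from Gaussian concentration by Fresen \cite{Fresen}; see also \cite{CGGR}.

Feng \cite[Theorem 1.6]{Feng} recently found the order of the largest possible variance. For the Pareto measure $d\mu_\lambda=(\lambda-1)x^{-\lambda}dx$ on $[1,\infty)$ with $\lambda>3$, every $1$-Lipschitz $f$ satisfies
\begin{equation}\label{feng}
\Var_{\mu_\lambda^n}(f)\le C(\lambda)\,n^{\frac2{\lambda-1}},\qquad
\Var_{\mu_\lambda^n}(f)\le C'(\lambda)\Var_{\mu_\lambda^n}(\max_i x_i).
\end{equation}
This locates the maximal variance within a factor depending on $\lambda$. It does not say whether the normalized maximal variance converges. Our main result, Theorem \ref{main}, shows that it does. It also shows that the first inequality in \eqref{feng}, with its best constant, is attained up to an additive error tending to zero.

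The proof uses two self-similarities of the Pareto law. The maximum of a block of coordinates can be contracted onto a dilated Pareto variable, which lifts test functions to higher dimensions. The coordinates that exceed a threshold form a dilated Pareto sample, which reduces the problem to lower dimensions. Neither comparison loses a multiplicative constant, and a Hardy inequality controls the additive losses over all thresholds together.

We now fix notation. Let $d_p$ be the $\ell_p$ distance on $\R^n$; ``Lipschitz'' refers to $d_2$ unless stated otherwise. For a probability measure $\mu$ on $\R$, put
\[
V_{n,p}(\mu)=\sup\{\Var_{\mu^n}(f): f\text{ is $1$-Lipschitz for }d_p\},\qquad V_n(\mu)=V_{n,2}(\mu),\qquad V_0(\mu)=0.
\]
We omit $\mu$ when $\mu=\mu_\lambda$. Throughout the paper,
\[
a=\lambda-1>2,\qquad s=\frac2a\in(0,1).
\]
We write $|\nabla f|(x)=\limsup_{y\to x}|f(y)-f(x)|/|y-x|$. Following \cite{Feng}, the $\alpha$-Cheeger constant of a probability measure $\nu$ on $\R^n$ is
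\[
\mathcal I(\nu,\alpha)=\sup_A\frac{\min\{\nu(A),1-\nu(A)\}}{\nu^+(A)^\alpha},\qquad
\nu^+(A)=\liminf_{\epsilon\downarrow0}\frac{\nu(A^\epsilon)-\nu(A)}{\epsilon},
\]
where $A^\epsilon$ is the $\epsilon$-neighbourhood of the Borel set $A$.

\begin{definition}\label{Bdef}
Let $J_\kappa$ denote the Bessel function of the first kind, and let $r$ be the smallest positive solution of $rJ_{a/2}(r)=(a-1)J_{a/2-1}(r)$. Set
\[
B(\lambda)=\frac{a}{(a-2)r^2}\left(\frac{(a-1)(a-2)+ar^2}{2(a-1)^2}\right)^{2/a}.
\]
\end{definition}

Feng derives \eqref{feng} from a heavy-tailed Cheeger inequality \cite[Theorem 1.3]{Feng}. We first give a sharp one-sided version of that inequality.

\begin{theorem}\label{cheeger}
Let $\frac23<\alpha<1$ and $\lambda=\frac1{1-\alpha}$, and suppose $\mathcal I(\nu,\alpha)<\infty$. If $f$ is $1$-Lipschitz with median $m$ under $\nu$, then
\[
\E_\nu[(f-m)_+^2]\le a^2B(\lambda)\,\mathcal I(\nu,\alpha)^{2/\alpha}\;\E_\nu\big[|\nabla f|^2\mathbf 1_{\{f>m\}}\big]^{\frac{3\alpha-2}{\alpha}}.
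\]
For each $\alpha$, the constant $a^2B(\lambda)$ is the smallest one valid for all $\nu$ and $f$.
\end{theorem}

Adding the inequalities for $f$ and $-f$ bounds $\E_\nu[(f-m)^2]$ in terms of $\E_\nu[|\nabla f|^2]$, at the cost of a factor $2^s<2$. We do not claim that this extra factor is optimal. For Pareto products we obtain the best constant in the tensorized inequality of \cite[Theorem 1.5]{Feng}.

\begin{theorem}\label{gradient}
Let $\lambda>3$ and $n\ge1$. Every $1$-Lipschitz $f:\R^n\to\R$ satisfies
\[
\Var_{\mu_\lambda^n}(f)\le B(\lambda)\,n^{\frac2{\lambda-1}}\;\E_{\mu_\lambda^n}[|\nabla f|^2]^{\frac{\lambda-3}{\lambda-1}}.
\]
The constant $B(\lambda)$ is optimal for every fixed $\lambda$ and every fixed $n$.
\end{theorem}

The functions that show optimality in Theorem \ref{gradient} have small energy, so that theorem does not determine $V_n$. This is the subject of our main result.

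\begin{theorem}\label{main}
For every $\lambda>3$ there is $K(\lambda)\in(0,\infty)$ such that the numbers
$\varepsilon_n=K(\lambda)n^{\frac2{\lambda-1}}-V_n$ satisfy
\begin{equation}\label{maineq}
0\le\varepsilon_n\le\frac1{2(\lambda-3)}\quad(n\ge1),\qquad
\lim_{n\to\infty}\varepsilon_n=0,\qquad
\sum_{n=1}^\infty\frac{\varepsilon_n}{n}\le\frac{2(\lambda-1)}{(\lambda-3)^2}.
\end{equation}
Moreover,
\begin{equation}\label{Kbounds}
K(\lambda)\le B(\lambda)\le\frac4{(\lambda-1)(\lambda-3)},
\end{equation}
and $(\lambda-1)(\lambda-3)K(\lambda)\to4$ both as $\lambda\downarrow3$ and as $\lambda\to\infty$.
\end{theorem}

In particular, $K(\lambda)$ is the optimal value of $C(\lambda)$ in \eqref{feng}. We have no closed formula for it, although \eqref{maineq} determines it from the $n$-dimensional problem with error at most $n^{-s}/(2(\lambda-3))$. In Section 6 we show that it is strictly larger than the constant produced by the maximum. For example, when $\lambda=4$ the equation for $r$ is $\tan r=-r$, and our bounds give $0.84<K(4)<1.08$. The constant stated in \cite{Feng} is $C(4)=16/\sqrt3\approx9.24$.

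The weaker bound $V_n\le4n^s/((\lambda-1)(\lambda-3))$ can also be deduced from a known weighted Poincar\'e inequality, obtained by transporting the exponential law; see Tanguy \cite[Corollary 3.1]{Tanguy}. A refinement of that inequality leads to the optimal universal constant in the second half of \eqref{feng}. We say that $\mu$ has \emph{nonincreasing hazard rate} if it is carried by a half-line $(l,\infty)$, $l\in\R$, and has a positive density $\rho$ there such that $\rho(x)/\mu((x,\infty))$ is nonincreasing. Examples are the Pareto laws, the Weibull laws of shape at most one, and mixtures of exponential laws.

\begin{theorem}\label{max}
Let $X_1,\dots,X_n$ be i.i.d.\ with finite variance and nonincreasing hazard rate. For every $1$-Lipschitz $f$,
\[
\Var(f(X_1,\dots,X_n))\le\frac{24}{\pi^2}\Var(\max\{X_1,\dots,X_n\}).
\]
No smaller constant is valid simultaneously for all $n$ and all $\mu_\lambda$ with $\lambda>3$.
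\end{theorem}

Finally we consider the other metrics $d_p$. For $1<p\le2$ let $q=p/(p-1)$, and define
\[
P_q(\mu)=\sup_g\frac{\Var_\mu(g)}{\E_\mu[|g'|^q]^{2/q}},
\]
where $g$ ranges over Lipschitz functions on $\R$ for which the denominator is positive.

\begin{theorem}\label{dp}
Let $\lambda>3$ and $p_*=\frac{2(\lambda-1)}{\lambda+1}\in(1,2)$. As $n\to\infty$,
\[
V_{n,p}\sim
\begin{cases}
P_q(\mu_\lambda)\,n^{\frac2p-1},&1<p<p_*,\\[3pt]
\dfrac4{(\lambda-1)^2}\,(n\log n)^{\frac2{\lambda-1}},&p=p_*,\\[8pt]
K_p(\lambda)\,n^{\frac2{\lambda-1}},&p_*<p\le\infty,
\end{cases}
\]
where all the constants are positive and finite. In the first and third cases the right side is also an upper bound for every $n$.
\end{theorem}

For $1<p<2$, Theorems 1.3 and 1.7 of \cite{Feng} give the exponent $1-2(1-s)/q$. This is strictly larger than the true exponent $\max\{2/p-1,s\}$. The order of the upper bound for $p<p_*$ already follows from \cite[Theorem 2]{Fresen}, and the case $p=1$ was solved exactly in \cite{BH96}. Shioya \cite{Shioya} found a similar transition, up to constants, for the observable diameter of products of a density on $[0,1]$ with an interior zero.

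Section 2 collects the technical lemmas. Theorems \ref{cheeger} and \ref{gradient} are proved in Section 3, Theorems \ref{main} and \ref{max} in Section 4, and Theorem \ref{dp} in Section 5. Section 6 extends the first-order asymptotics to other heavy-tailed laws and shows that the maximum is not asymptotically extremal.

\section{Technical lemmas}

We use three standard facts freely. A Lipschitz function on a subset of a metric space extends to the whole space with the same constant. A $1$-Lipschitz function for $d_p$ satisfies $\sum_i|\partial_if|^q\le1$ almost everywhere. Lastly, the Efron--Stein inequality \cite{ES} states that
\begin{equation}\label{ES}
\Var_{\mu^n}(f)\le\sum_{i=1}^n\E[\Var_\mu(f_i)],
\end{equation}
where $f_i$ is $f$ viewed as a function of $x_i$, and $\E$ averages over the other coordinates.

Our one-dimensional estimates come from the classical Schur test. If $k\ge0$ is a symmetric kernel and $\theta>0$, the arithmetic--geometric mean inequality gives
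\begin{equation}\label{schur}
\iint k(x,y)|u(x)u(y)|\,dx\,dy\le\int\frac{u(x)^2}{\theta(x)}\left(\int k(x,y)\theta(y)\,dy\right)dx .
\end{equation}
Let $\eta$ be the standard exponential law. The first lemma is a form of its well-known Poincar\'e inequality with constant $4$.

\begin{lemma}\label{explemma}
Let $Y\sim\eta$ and $X\sim\mu_\lambda$. For locally Lipschitz $g$,
\begin{equation}\label{weighted}
\Var(g(Y))\le4\,\E[(1-e^{-Y/2})g'(Y)^2],\qquad
\Var(g(X))\le\frac4{a^2}\E[X^2g'(X)^2].
\end{equation}
\end{lemma}

\begin{proof}
Write the variance as $\frac12\E[(g(Y)-g(Y'))^2]$, with $Y'$ an independent copy of $Y$. It is then at most the left side of \eqref{schur} on $(0,\infty)^2$, with $u=g'$ and $k(x,y)=e^{-\max\{x,y\}}-e^{-x-y}$. For $\theta(y)=e^{y/2}$ we have $\int k(x,y)\theta(y)\,dy=4e^{-x/2}-4e^{-x}$, which gives the first inequality. The second follows because $e^{Y/a}\sim\mu_\lambda$.
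\end{proof}

Next we identify $B(\lambda)$. Let $\Lambda$ be the measure $ax^{-a-1}dx$ on $(0,\infty)$, whose restriction to $[1,\infty)$ is $\mu_\lambda$. Let $\mathcal H$ be the class of $1$-Lipschitz functions on $(0,\infty)$ that vanish near $0$.

\begin{lemma}\label{bessel}
For every $h\in\mathcal H$,
\begin{equation}\label{besseleq}
\int h^2\,d\Lambda\le B(\lambda)\left(\int (h')^2\,d\Lambda\right)^{1-s}.
\end{equation}
The constant is optimal, even among nondecreasing $h$. Furthermore, $B(\lambda)\le\frac4{a(a-2)}$.
\end{lemma}

\begin{proof}
Put $b=a/2$. We use the standard identities
\[
(x^\kappa J_\kappa)'=x^\kappa J_{\kappa-1},\qquad(x^{-\kappa}J_\kappa)'=-x^{-\kappa}J_{\kappa+1},\qquad J_{\kappa-1}+J_{\kappa+1}=\frac{2\kappa}xJ_\kappa .
\]
Let $j$ be the first positive zero of $J_{b-1}$. By the first identity, $x^bJ_b$ is positive and increasing on $(0,j]$. The function $(a-1)J_{b-1}-xJ_b$ is positive near $0$ and negative at $j$. Hence the root $r$ of Definition \ref{Bdef} exists and $r<j$. Define
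\[
g(x)=\frac{x^{b+1}J_{b+1}(x)}{r^{b+1}J_b(r)}\quad(x\le r),\qquad g(x)=g(r)+x-r\quad(x\ge r).
\]
On $(0,r]$ we have $g'(x)=x^{b+1}J_b(x)/(r^{b+1}J_b(r))$. So $g$ is $C^1$, with $g(0)=0$ and $0<g'\le1$. The other two identities give
\begin{equation}\label{ode}
(x^{-a-1}g')'=-x^{-a-1}g\quad\text{on }(0,r),\qquad g(r)=\frac ar-\frac r{a-1}.
\end{equation}
Set $W(x)=1$ for $x\le r$, and $W(x)=\frac xr+\frac{x(x-r)}{a-1}$ for $x\ge r$. We claim that
\begin{equation}\label{EL}
\int_x^\infty g\,d\Lambda=ax^{-a-1}W(x)g'(x)\qquad(x>0).
\end{equation}
For $x\ge r$ the left side is $x^{-a}\big(g(x)+\frac x{a-1}\big)$, and the claim follows from the value of $g(r)$. On $(0,r)$ the two sides have the same derivative by \eqref{ode}, and they agree at $r$.

Apply \eqref{schur} with $k(x,y)=\max\{x,y\}^{-a}$, $u=h'$ and $\theta=g'$. The left side dominates $\int h^2d\Lambda$, and the inner integral on the right is \eqref{EL}. Since $W\ge1$ and $|h'|\le1$, we get
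\begin{equation}\label{lagr}
\int h^2d\Lambda\le\int W(h')^2d\Lambda\le\int (h')^2d\Lambda+A,
\end{equation}
where
\[
A=\int_r^\infty(W-1)\,d\Lambda=r^{-a}\left(\frac1{a-1}+\frac{ar^2}{(a-1)^2(a-2)}\right).
\]
Write $\mathcal E=\int(h')^2d\Lambda$. Applying \eqref{lagr} to $x\mapsto h(tx)/t$ gives $\int h^2d\Lambda\le t^2\mathcal E+t^{2-a}A$ for all $t>0$. Now
\begin{equation}\label{opt}
\inf_{t>0}\big(t^2\mathcal E+t^{2-a}A\big)=\frac a{a-2}\left(\frac{(a-2)A}2\right)^s\mathcal E^{1-s}=B(\lambda)\mathcal E^{1-s},
\end{equation}
which proves \eqref{besseleq}.

For $h=g$, all integrals in \eqref{lagr} are finite and both inequalities are equalities. Taking $t=1$ in \eqref{opt} shows that $\int g^2d\Lambda\ge B(\lambda)(\int(g')^2d\Lambda)^{1-s}$. The nondecreasing functions $(g-g(\delta))_+$ belong to $\mathcal H$, and optimality follows by monotone convergence as $\delta\downarrow0$.

Finally, the choice $\theta(x)=x^{b-1}$ gives Hardy's inequality $\int h^2d\Lambda\le\frac4{a^2}\int x^2(h')^2d\Lambda$. Use $x^2(h')^2\le t^2(h')^2+(x^2-t^2)_+$ with $t=\mathcal E^{-1/a}$. This bounds the right side by $\frac4{a(a-2)}\mathcal E^{1-s}$, so $B(\lambda)\le\frac4{a(a-2)}$ by optimality.
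\end{proof}

We now turn to the two comparisons between dimensions. The first uses block maxima.

\begin{lemma}\label{block}
For all $k,n\ge1$ and $1\le p\le\infty$, we have $V_{kn,p}\ge k^sV_{n,p}$.
\end{lemma}

\begin{proof}
For $x\ge1$ let $v=1-x^{-a}$ and $\psi(x)=k^{1/a}(1-v^k)^{-1/a}$. If $M$ is the maximum of $k$ independent Pareto variables, then $k^{-1/a}\psi(M)\sim\mu_\lambda$. Since $\frac1k\sum_{j=0}^{k-1}v^j\ge v^{(k-1)/2}$, for $x>1$ we have
\[
0\le\psi'(x)=v^{k-1}\left(\frac{k(1-v)}{1-v^k}\right)^{1+1/a}\le v^{(k-1)(1-1/a)/2}\le1 .
\]
Split $kn$ coordinates into $n$ blocks of size $k$, and apply $\psi$ to the maximum of each block. The resulting map $\Psi:[1,\infty)^{kn}\to\R^n$ is $1$-Lipschitz for $d_p$. If $f$ is $1$-Lipschitz for $d_p$, then so is $k^{1/a}f(k^{-1/a}\Psi)$, and its variance is $k^s\Var_{\mu_\lambda^n}(f)$.
\end{proof}

For the second comparison we reveal the coordinates below a threshold. Let $X\sim\mu$, where $\mu$ is a law on $(1,\infty)$ with finite variance and positive density $\rho$. Write $\bar F(t)=\mathbb P(X>t)$, and let $\mu_{>t}$ be the law of $X$ given $X>t$. For Lipschitz $g$ define
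\[
\Delta_g(u)=\E[g(X)\mid X>u]-g(u)=\frac1{\bar F(u)}\int_u^\infty g'(x)\bar F(x)\,dx,\qquad
z_g(t)=\int_1^t\Delta_g^2\,d\mu .
\]

\begin{lemma}\label{reveal}
Let $t\ge1$, and let $N_t$ be binomial with parameters $n$ and $\bar F(t)$. For every $1$-Lipschitz $f$,
\[
\Var_{\mu^n}(f)\le\E[V_{N_t}(\mu_{>t})]+\sum_{i=1}^n\E[z_{f_i}(t)].
\]
\end{lemma}

\begin{proof}
Let $\mathcal F_t$ be generated by $\min\{X_i,t\}$, $1\le i\le n$. Given $\mathcal F_t$, the coordinates exceeding $t$ are independent with law $\mu_{>t}$, and the others are fixed. Thus $\E[\Var(f\mid\mathcal F_t)]\le\E[V_{N_t}(\mu_{>t})]$. It remains to bound the variance of $\E[f\mid\mathcal F_t]$.

In one dimension, let $Qg=\E[g(X)\mid\min\{X,t\}]$ and $m(t)=\E[g(X)\mid X>t]$. Then
\[
\E[(Qg)^2]=\int_1^tg^2d\mu+m(t)^2\bar F(t).
\]
Since $m'=(m-g)\rho/\bar F$, this expression has derivative $(m-g)^2\rho$ in $t$. At $t=1$ it equals $\E[g]^2$. Hence $\Var(Qg)=z_g(t)$.

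Let $Q_i$ be $Q$ acting on coordinate $i$, and let $E_i$ be integration in that coordinate. These are commuting orthogonal projections of $L^2(\mu^n)$, and $\E[f\mid\mathcal F_t]=Q_1\cdots Q_nf$. By \eqref{ES},
\[
\Var(Q_1\cdots Q_nf)\le\sum_i\|(I-E_i)Q_1\cdots Q_nf\|_2^2\le\sum_i\|(I-E_i)Q_if\|_2^2=\sum_i\E[z_{f_i}(t)].\qedhere
\]
\end{proof}

For the Pareto law we need two bounds on the error term. One holds at each threshold, and the other holds for all thresholds together.

\begin{lemma}\label{errors}
If $\mu=\mu_\lambda$ and $g$ is Lipschitz, then
\[
z_g(t)\le\frac{t^2-1}{2(a-2)}\E[g'(X)^2],\qquad
\int_1^\infty\frac{z_g(t)}{t^2}\,\frac{a\,dt}t\le\frac{2a}{(a-2)^2}\E[g'(X)^2].
\]
\end{lemma}

\begin{proof}
Here $\Delta_g(u)=a^{-1}\E[Xg'(X)\mid X>u]$ and $\E[X^2\mid X>u]=au^2/(a-2)$. By Cauchy--Schwarz,
\[
\Delta_g(u)^2\le\frac{u^{a+2}}{a(a-2)}\E[g'(X)^2].
\]
Integrating against $au^{-a-1}du$ proves the first bound.

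For the second, Tonelli's theorem shows that the integral equals $\frac a2\int(\Delta_g(u)/u)^2d\mu_\lambda(u)$. We have
\[
\frac{\Delta_g(u)}u=\int_1^\infty g'(uy)y^{-a}dy,\qquad
\|g'(\,\cdot\,y)\|_{L^2(\mu_\lambda)}\le y^{a/2}\|g'\|_{L^2(\mu_\lambda)}\quad(y\ge1).
\]
By Minkowski's inequality, the $L^2(\mu_\lambda)$ norm of $\Delta_g(u)/u$ is at most $\frac2{a-2}\|g'\|_{L^2(\mu_\lambda)}$.
\end{proof}

The last lemma supplies lower bounds with exact constants. Testing concentration on additive functions through the central limit theorem is a known idea; see \cite{GRS}.

\begin{lemma}\label{clt}
Let $\mu$ be an absolutely continuous law with finite variance on a half-line, and let $1<p\le2$. Suppose that bounded measurable functions $g_n$ and $D_n\ge0$ and numbers $\beta_n\ge0$ satisfy
\begin{equation}\label{increment}
|g_n(x)-g_n(y)|\le D_n(x)|x-y|+\beta_n|x-y|^p
\end{equation}
on that half-line. Let $\sigma_n^2=n\Var_\mu(g_n)>0$ and $L_n^q=n\E_\mu[D_n^q]>0$. If
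\begin{equation}\label{conditions}
\|g_n\|_\infty=o(\sigma_n),\qquad\|D_n\|_\infty=o(L_n),\qquad\beta_n\sigma_n^{p-1}=o(L_n^p),
\end{equation}
then $V_{n,p}(\mu)\ge(1-o(1))\sigma_n^2/L_n^2$. In particular, for every such $\mu$ and $p$,
\begin{equation}\label{fixedg}
\liminf_{n\to\infty}n^{1-2/p}V_{n,p}(\mu)\ge P_q(\mu).
\end{equation}
Also, $V_n(\eta)\to4$.
\end{lemma}

\begin{proof}
Let $S(x)=\sum_i(g_n(x_i)-\E_\mu[g_n])$. By Lindeberg's theorem, $S/\sigma_n$ converges in law to a standard Gaussian $Z$. The variance of $\sum_iD_n(x_i)^q$ is at most $\|D_n\|_\infty^qL_n^q$, so $L_n^{-q}\sum_iD_n(x_i)^q\to1$ in probability. Fix $R,\delta>0$ and set
\[
G=\Big\{x:|S(x)|\le R\sigma_n,\ \sum_iD_n(x_i)^q\le(1+\delta)^qL_n^q\Big\}.
\]
Let $x,y\in G$ and $d=d_p(x,y)$. If $d\ge2R\sigma_n/L_n$, then $|S(x)-S(y)|\le L_nd$. Otherwise \eqref{increment} and H\"older's inequality give, for large $n$,
\[
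|S(x)-S(y)|\le(1+\delta)L_nd+\beta_n(2R\sigma_n/L_n)^{p-1}d\le(1+2\delta)L_nd .
\]
Extend $S|_G$ to a function $\tilde S$ on $\R^n$ with this Lipschitz constant. With $Z'$ an independent copy of $Z$,
\[
\frac{\Var_{\mu^n}(\tilde S)}{\sigma_n^2}\ge\iint_{G\times G}\frac{(S(x)-S(y))^2}{2\sigma_n^2}\,d\mu^n(x)\,d\mu^n(y)\longrightarrow\frac12\E\big[(Z-Z')^2\mathbf 1_{\{|Z|,|Z'|\le R\}}\big].
\]
Letting $R\to\infty$ and $\delta\downarrow0$ proves the first assertion.

Now let $g$ have a continuous compactly supported derivative and positive variance. By uniform continuity, \eqref{increment} holds with $g_n=g$, $D_n=|g'|+\delta$, and a constant $\beta_n$ depending only on $g$, $p$ and $\delta$. Here $\sigma_n\asymp n^{1/2}$ and $L_n^p\asymp n^{p-1}$, so \eqref{conditions} holds. Letting $\delta\downarrow0$ bounds the left side of \eqref{fixedg} below by $\Var_\mu(g)/\E_\mu[|g'|^q]^{2/q}$. For a general Lipschitz $g$, approximate $g'$ boundedly and almost everywhere by continuous compactly supported functions, and use dominated convergence.

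Finally, $V_n(\eta)\le4$ by \eqref{ES} and \eqref{weighted}. For $g(y)=e^{\theta y}$ with $0<\theta<\frac12$, we have $\Var_\eta(g)/\E_\eta[(g')^2]=(1-\theta)^{-2}$. Truncating $g$ and letting $\theta\uparrow\frac12$ gives $P_2(\eta)\ge4$.
\end{proof}

\section{Proof of Theorems \ref{cheeger} and \ref{gradient}}

Both theorems reduce to Lemma \ref{bessel}. The first uses a rearrangement of P\'olya--Szeg\H{o} type, and the second uses the tensorization argument of \cite{Feng}.

\subsection{Proof of Theorem \ref{cheeger}}

\begin{proof}
Note that $1/\alpha=1+1/a$ and $(3\alpha-2)/\alpha=1-s$. Dilating $\nu$ by a factor $t$ multiplies $\mathcal I(\nu,\alpha)^{1/\alpha}$ by $t$. It is therefore enough to assume $m=0$ and $\mathcal I(\nu,\alpha)\le a^{-\alpha}$, and to prove
\begin{equation}\label{normalized}
\E_\nu[f_+^2]\le B(\lambda)\,\E_\nu\big[|\nabla f|^2\mathbf 1_{\{f>0\}}\big]^{1-s}.
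\end{equation}
Let $u(t)=\nu(f>t)$ and $\tau=\sup\{t:u(t)>0\}$; we may assume $\tau>0$. On $(0,\tau)$ we have $u\le\frac12$, so
\[
\nu^+(\{f>t\})\ge\omega(t):=a\,u(t)^{1+1/a}>0.
\]
The co-area inequality \cite[Section 3]{BH97} states that $\int|\nabla F|\,d\nu\ge\int\nu^+(\{F>t\})\,dt$ for Lipschitz $F$. Applied to $f$ truncated at levels $0<t_1<t_2<\tau$, it gives
\[
\int_{t_1}^{t_2}\omega(t)\,dt\le\int_{\{t_1\le f\le t_2\}}|\nabla f|\,d\nu .
\]
Let $\rho_0$ and $\rho_1$ be the densities of the absolutely continuous parts of the images of $\nu$ and $|\nabla f|^2\nu$ under $f$. Cauchy--Schwarz and differentiation give $\omega^2\le\rho_0\rho_1$ almost everywhere on $(0,\tau)$. Also $\rho_1\le\rho_0$, because $f$ is $1$-Lipschitz.

The nondecreasing right-continuous function $\xi=u^{-1/a}$ thus satisfies $\xi'=\rho_0/\omega\ge1$ almost everywhere. Hence $\xi(t_2)-\xi(t_1)\ge t_2-t_1$, and the generalized inverse
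\[
h(x)=\operatorname{Leb}\{t\in(0,\tau):\xi(t)<x\}
\]
belongs to $\mathcal H$. For $0<t<\tau$ it satisfies $h(\xi(t))=t$ and $\Lambda(h>t)=\xi(t)^{-a}=u(t)$. In particular, $\int h^2d\Lambda=\E_\nu[f_+^2]$.

A Lipschitz function maps null sets to null sets, so $h$ is differentiable at $\xi(t)$ for almost every $t$, and $h'(\xi(t))=1/\xi'(t)$. Since $a\xi^{-a-1}=\omega$, the substitution $t=h(x)$ yields
\[
\int(h')^2d\Lambda=\int_0^\tau\frac{\omega}{\xi'}\,dt=\int_0^\tau\frac{\omega^2}{\rho_0}\,dt\le\int_0^\tau\rho_1\,dt\le\E_\nu\big[|\nabla f|^2\mathbf 1_{\{f>0\}}\big].
\]
Lemma \ref{bessel} now gives \eqref{normalized}.

For optimality take $\nu=\mu_\lambda$, which satisfies $\mathcal I(\mu_\lambda,\alpha)\le a^{-\alpha}$ by \cite[Lemma 4.2]{Feng}. Let $h\in\mathcal H$ be nondecreasing and nonzero. For large $t$, the function $h_t(x)=th(x/t)$ has median zero, and
\begin{equation}\label{dilate}
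\E_{\mu_\lambda}[h_t^2]=t^{2-a}\int h^2d\Lambda,\qquad\E_{\mu_\lambda}[(h_t')^2]=t^{-a}\int(h')^2d\Lambda .
\end{equation}
Since $a(1-s)=a-2$, a smaller constant in the theorem would give a smaller constant in Lemma \ref{bessel}.
\end{proof}

\subsection{Proof of Theorem \ref{gradient}}

\begin{proof}
For a $1$-Lipschitz $g$ on $\R$, apply Lemma \ref{bessel} to $(g-g(1))\mathbf 1_{[1,\infty)}$. This gives $\Var_{\mu_\lambda}(g)\le B(\lambda)\E_{\mu_\lambda}[(g')^2]^{1-s}$. By \eqref{ES} and two uses of Jensen's inequality,
\[
\Var_{\mu_\lambda^n}(f)\le B(\lambda)\sum_{i=1}^n\E[(\partial_if)^2]^{1-s}\le B(\lambda)n^s\,\E[|\nabla f|^2]^{1-s}.
\]
To prove optimality, fix $n$ and a nonzero nondecreasing $h\in\mathcal H$ that vanishes on $(0,\delta]$. Put $f(x)=\max_ih_t(x_i)$, which is $1$-Lipschitz, and $u=(\delta t)^{-a}$. For large $t$,
\[
\E[f^2]\ge n(1-u)^{n-1}\E[h_t^2],\qquad\E[f]^2\le nu\,\E[f^2],\qquad\E[|\nabla f|^2]\le n\E[(h_t')^2].
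\]
The first bound counts only samples with exactly one coordinate above $\delta t$. The second is Cauchy--Schwarz, since $\mathbb P(f\ne0)\le nu$. By \eqref{dilate},
\[
\liminf_{t\to\infty}\frac{\Var(f)}{n^s\E[|\nabla f|^2]^{1-s}}\ge\frac{\int h^2d\Lambda}{(\int(h')^2d\Lambda)^{1-s}}.
\]
The supremum of the right side over $h$ is $B(\lambda)$.
\end{proof}

\section{Proof of Theorems \ref{main} and \ref{max}}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
For the Pareto law, $\mu_{>t}$ is the dilation of $\mu_\lambda$ by $t$. Lemma \ref{reveal} therefore reads
\begin{equation}\label{key}
\Var_{\mu_\lambda^n}(f)\le t^2\,\E[V_{N_t}]+\sum_{i=1}^n\E[z_{f_i}(t)],\qquad N_t\sim\operatorname{Bin}(n,t^{-a}).
\end{equation}
We first use this inequality near $t=1$, and then integrate it over all $t$.

\medskip\noindent\emph{The error is bounded.} Put $c=\frac1{2(a-2)}$. By the first bound in Lemma \ref{errors} and $|\nabla f|\le1$,
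\[
V_n\le t^2\,\E[V_{N_t}]+c(t^2-1)\qquad(t\ge1).
\]
Equality holds at $t=1$, so the derivative of the right side is nonnegative there. This means that
\[
0\le2V_n-an(V_n-V_{n-1})+2c,
\]
or equivalently $(1-\frac sn)(V_n+c)\le V_{n-1}+c$. Since $(1-\frac1n)^s\le1-\frac sn$, we conclude that
\begin{equation}\label{monotone}
n^{-s}(V_n+c)\quad\text{is nonincreasing in }n\ge1 .
\end{equation}
Call its limit $K=K(\lambda)$. Then $n^{-s}V_n\to K$ and $V_n\ge Kn^s-c$. On the other hand, Lemma \ref{block} gives $n^{-s}V_n\le(kn)^{-s}V_{kn}$, and letting $k\to\infty$ yields $V_n\le Kn^s$. Thus $K\ge V_1>0$ and $0\le\varepsilon_n\le c$.

\medskip\noindent\emph{The error tends to zero.} Divide \eqref{key} by $t^2$ and integrate against $a\,dt/t$ on $(1,\infty)$. For $1\le k\le n$, the substitution $u=t^{-a}$ gives
\[
\int_1^\infty\mathbb P(N_t=k)\frac{a\,dt}t=\binom nk\int_0^1u^{k-1}(1-u)^{n-k}du=\frac1k .
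\]
The term $k=0$ vanishes because $V_0=0$. Using the second bound in Lemma \ref{errors}, and only then taking the supremum over $f$, we obtain
\[
\frac{V_n}s\le\sum_{k=1}^n\frac{V_k}k+\frac{2a}{(a-2)^2}.
\]
Substitute $V_k=Kk^s-\varepsilon_k$ and use $\sum_{k\le n}k^{s-1}\le n^s/s$. The leading terms cancel, leaving
\begin{equation}\label{sum}
\sum_{k=1}^n\frac{\varepsilon_k}k\le\frac{\varepsilon_n}s+\frac{2a}{(a-2)^2}.
\end{equation}
Since $0\le\varepsilon_n\le c$, the series $\sum_k\varepsilon_k/k$ converges.

By \eqref{monotone}, $n^{-s}(c-\varepsilon_n)$ is nonincreasing. For $\delta>0$ and $n\le k\le(1+\delta)n$, it follows that $c-\varepsilon_k\le(1+\delta)(c-\varepsilon_n)$, and so $\varepsilon_k\ge\varepsilon_n-c\delta$. Whenever $\varepsilon_n\ge2c\delta$, we therefore have
\[
\sum_{n\le k\le(1+\delta)n}\frac{\varepsilon_k}k\ge\frac{c\delta^2}{1+\delta}.
\]
As the series converges, this can happen for only finitely many $n$. Hence $\varepsilon_n\to0$. Letting $n\to\infty$ in \eqref{sum} completes the proof of \eqref{maineq}.

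\medskip\noindent\emph{The size of $K(\lambda)$.} Theorem \ref{gradient} and Lemma \ref{bessel} give \eqref{Kbounds}. We also have
\[
K\ge V_1\ge\Var_{\mu_\lambda}(x)=\frac a{(a-1)^2(a-2)},
\]
so $a(a-2)K\to4$ as $a\downarrow2$. The map $x\mapsto a\log x$ is $a$-Lipschitz on $[1,\infty)$ and sends $\mu_\lambda$ to $\eta$. Hence
\begin{equation}\label{toexp}
a^2Kn^s\ge a^2V_n\ge V_n(\eta).
\end{equation}
Let $a\to\infty$ with $n$ fixed, and then let $n\to\infty$. Lemma \ref{clt} gives $\liminf_{a\to\infty}a^2K\ge4$, which matches \eqref{Kbounds}.
\end{proof}

\subsection{Proof of Theorem \ref{max}}

\begin{proof}
The function $-\log\mathbb P(X_1>x)$ is increasing and concave on the supporting half-line. Its inverse $\varphi$ is increasing and convex on $[0,\infty)$, and we may write $X_i=\varphi(Y_i)$ with $Y_i$ i.i.d.\ of law $\eta$. Let $w$ be the right derivative of $\varphi$, and let $M=\max_iY_i$, so that $\max_iX_i=\varphi(M)$. The function $(1-e^{-y})w(y)^2$ is nondecreasing, and $1-e^{-y/2}\le1-e^{-y}$. So \eqref{ES} and \eqref{weighted} give
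\begin{equation}\label{upperM}
\Var(f(X))\le4\,\E\Big[\sum_i(1-e^{-Y_i})w(Y_i)^2\,\partial_if(X)^2\Big]\le4\,\E[(1-e^{-M})w(M)^2].
\end{equation}

We compare the right side with $\Var(\varphi(M))$, starting with the functions $(y-t)_+$. For $t\ge0$ let
\[
v(t)=\Var((M-t)_+),\qquad U(t)=\E[(1-e^{-M})\mathbf 1_{\{M>t\}}],\qquad G(t)=\mathbb P(M\le t)=(1-e^{-t})^n.
\]
Differentiation gives $-v'(t)=2G(t)\E[(M-t)_+]$ and $-U'(t)=ne^{-t}G(t)$. Therefore
\[
\frac{v'(t)}{U'(t)}=\frac2n\int_0^\infty e^t(1-G(t+y))\,dy=\frac2n\int_0^\infty e^{-y}\sum_{j=0}^{n-1}(1-e^{-t-y})^j\,dy,
\]
which is nondecreasing in $t$. The ratio $v(t)/U(t)$ is the average of $v'/U'$ over $(t,\infty)$ with weight $-U'$, so it is nondecreasing too. By R\'enyi's representation, $M$ has the law of $\sum_{k\le n}Y_k/k$. Also $U(0)=n/(n+1)$. Thus
\begin{equation}\label{zeta}
\frac{v(t)}{U(t)}\ge\frac{v(0)}{U(0)}=\Big(1+\frac1n\Big)\sum_{k=1}^n\frac1{k^2}\ge\sum_{k=1}^n\frac1{k^2}+\frac1n\ge\frac{\pi^2}6 .
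\end{equation}

Now write $\varphi(y)=\varphi(0)+\int(y-t)_+\,dw(t)$, where $dw$ is the Stieltjes measure on $[0,\infty)$ with an atom $w(0)$ at $0$. For $t\le t'$, both $(M-t)_+-(M-t')_+$ and $(M-t')_+$ are nondecreasing functions of $M$, so their covariance is nonnegative. Hence $\Cov((M-t)_+,(M-t')_+)\ge v(t')$. By \eqref{zeta} and Tonelli's theorem,
\[
\Var(\varphi(M))\ge\frac{\pi^2}6\iint U(\max\{t,t'\})\,dw(t)\,dw(t')=\frac{\pi^2}6\E[(1-e^{-M})w(M)^2].
\]
Together with \eqref{upperM}, this proves the inequality.

For the Pareto law, $\varphi(y)=e^{y/a}$. Since $a(e^{M/a}-1)$ decreases to $M$ as $a\to\infty$, we have $a^2\Var(\varphi(M))\to\sum_{k\le n}k^{-2}$. By \eqref{toexp}, a constant valid for all $\lambda$ and $n$ is at least $V_n(\eta)/\sum_{k\le n}k^{-2}$ for every $n$. This ratio tends to $24/\pi^2$ by Lemma \ref{clt}.
\end{proof}

\section{Proof of Theorem \ref{dp}}

\begin{proof}
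For $1<p<2$ define $\gamma>2$ by $\frac1\gamma=\frac1p-\frac12$, so that $\frac2\gamma+\frac2q=1$. The cases $p<p_*$, $p=p_*$ and $p>p_*$ correspond to $\gamma<a$, $\gamma=a$ and $\gamma>a$.

\medskip\noindent\emph{The case $p<p_*$.} By \eqref{weighted} and H\"older's inequality, $P_q(\mu_\lambda)\le4a^{-2}\E[X^\gamma]^{2/\gamma}<\infty$. If $f$ is $1$-Lipschitz for $d_p$, then \eqref{ES} and Jensen's inequality give
\[
\Var_{\mu_\lambda^n}(f)\le P_q(\mu_\lambda)\sum_i\E[|\partial_if|^q]^{2/q}\le P_q(\mu_\lambda)n^{1-2/q}=P_q(\mu_\lambda)n^{2/p-1}.
\]
The matching lower bound is \eqref{fixedg}.

\medskip\noindent\emph{Upper bounds for $p_*\le p<2$.} Use \eqref{ES}, \eqref{weighted} and H\"older's inequality in the index $i$. Then split the coordinates at $n^{1/a}$, and use subadditivity and concavity of $y\mapsto y^{2/\gamma}$. This gives
\[
\frac{a^2}4V_{n,p}\le\E\Big[\Big(\sum_iX_i^\gamma\Big)^{2/\gamma}\Big]\le\Big(n\E[X^\gamma\mathbf 1_{\{X^a\le n\}}]\Big)^{2/\gamma}+n\E[X^2\mathbf 1_{\{X^a>n\}}].
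\]
The last term equals $\frac a{a-2}n^s$. The term before it equals $(n\log n)^s$ when $\gamma=a$, and is $O(n^s)$ when $\gamma>a$. In particular, the upper bound at $p_*$ is proved.

\medskip\noindent\emph{The case $p>p_*$.} The number $K_p(\lambda)=\sup_nn^{-s}V_{n,p}$ is positive. It is finite by the preceding estimate if $p<2$, and because $V_{n,p}\le V_n$ if $p\ge2$. Since $V_{n,p}$ is nondecreasing in $n$, Lemma \ref{block} gives $V_{N,p}\ge\lfloor N/n\rfloor^sV_{n,p}$. Letting $N\to\infty$ and taking the supremum over $n$ shows that $N^{-s}V_{N,p}\to K_p(\lambda)$.

\medskip\noindent\emph{The lower bound at $p=p_*$.} We spread the test function over logarithmically many scales, as is done at the critical exponent in \cite{Shioya}. Put $b=a/2$, $\ell=\log n$ and $\tau(x)=a\log x/\ell$. Note that $(b-1)q=a$ and $p<b$. Fix a nonzero, nonnegative $C^1$ function $\chi$ with compact support in $(0,1)$, and fix $0<\delta<\frac12$. For $x\ge1$ define
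\[
g_n(x)=x^b\chi(\tau(x)),\qquad D_n(x)=b(1+\delta)^{b-1}x^{b-1}\big(\chi(\tau(x))+\delta\big)\mathbf 1_{\{x^a\le n\}}.
\]

We first check \eqref{increment}. We have $g_n'(y)=y^{b-1}\big(b\chi(\tau(y))+a\ell^{-1}\chi'(\tau(y))\big)$. If $|y-x|\le\delta x$, then $|\tau(y)-\tau(x)|=O(1/\ell)$ uniformly. So for large $n$ we have $|g_n'(y)|\le D_n(x)$ for all such $x,y$, and \eqref{increment} holds for them. If $|y-x|>\delta x$, then $\max\{x,y\}\le(1+\delta^{-1})|x-y|$. Moreover, for every $z\ge1$,
\[
|g_n(z)|\le\|\chi\|_\infty\min\{z,n^{1/a}\}^b\le\|\chi\|_\infty\, n^{\frac12-\frac pa}z^p.
\]
Thus \eqref{increment} holds with $\beta_n=Cn^{\frac12-\frac pa}=Cn^{\frac{p-1}2}$, where $C$ does not depend on $n$.

Next, $x^a\,d\mu_\lambda=\ell\,d\tau$ and $\E[g_n]=O(1)$. With norms taken on $(0,1)$, this gives
\[
\sigma_n^2\sim n\ell\,\|\chi\|_2^2,\qquad L_n=b(1+\delta)^{b-1}(n\ell)^{1/q}\|\chi+\delta\|_q .
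\]
The conditions \eqref{conditions} hold, because
\[
\|g_n\|_\infty=O(n^{1/2}),\qquad\|D_n\|_\infty=O(n^{1/q}),\qquad\beta_n\sigma_n^{p-1}L_n^{-p}=O(\ell^{-(p-1)/2}).
\]
Since $1-2/q=s$, Lemma \ref{clt} yields
\[
\liminf_{n\to\infty}\frac{V_{n,p}}{(n\log n)^s}\ge\frac4{a^2}\cdot\frac{\|\chi\|_2^2}{(1+\delta)^{a-2}\|\chi+\delta\|_q^2}.
\]
Let $\delta\downarrow0$, and then let $\chi$ increase to $1$ on $(0,1)$.
\end{proof}

\section{Consequences and extensions}

\subsection{Other heavy-tailed laws}

The additive error in Theorem \ref{main} uses the exact self-similarity of $\mu_\lambda$. The leading constant depends only on the tail index, under a mild condition on the density.

\begin{theorem}\label{universal}
\emph{(i)} Let $\mu$ be a law on $(1,\infty)$ with density $\rho$, whose tail $\bar F$ is regularly varying of index $-a$, where $a=\lambda-1>2$. Suppose that $\bar F(x)\le Cx\rho(x)$ for some $C$ and all $x>1$. Define $t_y$ by $\bar F(t_y)=1/y$. Then $V_n(\mu)\sim K(\lambda)t_n^2$.

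\emph{(ii)} Let $\mu$ have nonincreasing hazard rate, with $\varphi$ and $w$ as in the proof of Theorem \ref{max}. If $w(y+1)/w(y)\to1$ as $y\to\infty$, then $V_n(\mu)\sim4w(\log n)^2$.
\end{theorem}

For instance, the Weibull tail $e^{-x^\beta}$ with $0<\beta\le1$ gives $V_n(\mu)\sim4\beta^{-2}(\log n)^{2/\beta-2}$.

\begin{proof}
We use two continuity properties in a fixed dimension $k$. Coupling the coordinates independently gives
\[
|V_k(\mu)^{1/2}-V_k(\mu')^{1/2}|\le\sqrt k\,W_2(\mu,\mu'),
\]
where $W_2$ is the quadratic Wasserstein distance. Also, $V_k$ is lower semicontinuous under weak convergence, because $\Var(f(X))=\frac12\E[(f(X)-f(X'))^2]$ for an independent copy $X'$.

(i) By Karamata's theorem, $t^{-2}\E[X^2\mid X>t]\to a/(a-2)$. The law of $X/t$ given $X>t$ thus converges to $\mu_\lambda$ weakly and in second moment, hence in $W_2$. It follows that $t^{-2}V_k(\mu_{>t})\to V_k$. By \eqref{ES}, we also have $t^{-2}V_k(\mu_{>t})\le C_1k$ for all $t\ge1$.

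The density condition and Cauchy--Schwarz give $\Delta_g(u)^2\le C_2u^2\E[g'(X)^2]/\bar F(u)$. The integrals $\int_u^{2u}d\mu/\bar F=\log(\bar F(u)/\bar F(2u))$ are bounded in $u$. Summing over dyadic intervals gives $z_g(t)\le C_3t^2\E[g'(X)^2]$.

Fix an integer $m\ge1$ and apply Lemma \ref{reveal} with $t=t_{n/m}$. Then $t^2/t_n^2\to m^{-s}$, and $N_t$ converges in law to a Poisson variable $N$ of mean $m$. Since $\mathbb P(N_t=k)\le m^k/k!$, dominated convergence gives
\[
\limsup_{n\to\infty}\frac{V_n(\mu)}{t_n^2}\le m^{-s}(\E[V_N]+C_3)\le K(\lambda)+C_3m^{-s}.
\]
The last step uses Theorem \ref{main} and Jensen's inequality. Now let $m\to\infty$.

For the lower bound, take the maxima of $m$ disjoint blocks of size $k=\lfloor n/m\rfloor$. After division by $t_k$, each converges in law to the Fr\'echet distribution $\Phi_a(x)=e^{-x^{-a}}$. Hence $\liminf_nV_n(\mu)/t_n^2\ge m^{-s}V_m(\Phi_a)$. The map $x\mapsto(1-\Phi_a(x))^{-1/a}$ sends $\Phi_a$ to $\mu_\lambda$. With $y=x^{-a}$, its derivative is
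\[
e^{-y}\Big(\frac y{1-e^{-y}}\Big)^{1+1/a}\le1,
\]
since $y/(1-e^{-y})\le e^{y/2}$. Thus $V_m(\Phi_a)\ge V_m$, and $m^{-s}V_m\to K(\lambda)$ finishes the proof of (i).

(ii) As $w$ is nondecreasing, the hypothesis implies $w(y+t)/w(y)\to1$ locally uniformly in $t$. It also implies $w(y+t)\le C_4e^{t_+/4}w(y)$ for large $y$. In particular, $\mu$ has finite variance. The variables $M-\log n$ are tight and satisfy $\mathbb P(M-\log n>t)\le e^{-t}$. By uniform integrability, $\E[w(M)^2]\sim w(\log n)^2$, and \eqref{upperM} gives the upper bound.

For the lower bound, the same block maxima, centred at $\varphi(\log k)$ and divided by $w(\log k)\sim w(\log n)$, converge to the Gumbel law. The map $x\mapsto-\log(1-e^{-e^{-x}})$ sends that law to $\eta$. With $y=e^{-x}$, its derivative is $y/(e^y-1)\le1$. Hence $\liminf_nV_n(\mu)/w(\log n)^2\ge V_m(\eta)$ for every $m$, and $V_m(\eta)\to4$.
\end{proof}

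\subsection{The maximum is not asymptotically extremal}

The lower bound in \cite{Feng} comes from the maximum, whose normalized variance tends to $\Var(\Phi_a)$. It gives the correct order, but not the correct constant.

\begin{proposition}
For every $\lambda>3$,
\[
K(\lambda)>\Var(\Phi_a)=\Gamma\Big(1-\frac2a\Big)-\Gamma\Big(1-\frac1a\Big)^2.
\]
\end{proposition}

\begin{proof}
Let $T=\max_ix_i$ under $\mu_\lambda^n$. Then $\E[T^2]\le n^s+n\E[(X^2-n^s)_+]=\frac a{a-2}n^s$. So $t=(\frac a{a-2})^{1/2}n^{1/a}$ satisfies $t\ge\E[T]$. Define $f=T$ on $\{T\le t\}$, and
\[
f(x)=t+\Big(\sum_i(x_i-t)_+^2\Big)^{1/2}\qquad\text{on }\{T>t\}.
\]
Then $f-t$ is the signed distance to the boundary of $(-\infty,t]^n$, so $f$ is $1$-Lipschitz. The difference $R=f-T$ is nonnegative and vanishes on $\{T\le t\}$. Therefore
\[
\Var(f)\ge\Var(T)+2\E[(T-\E[T])R]\ge\Var(T)+2\E[(T-t)R].
\]
Consider the event that at least two coordinates lie in $[2t,2.1t]$ and none is larger than $2.1t$. Its probability has a positive limit by the Poisson limit theorem. On this event, $(T-t)R\ge(\sqrt2-1.1)t^2$, and elsewhere $(T-t)R\ge0$. Since $n^{-1/a}T$ converges in law to $\Phi_a$, we have $\liminf_nn^{-s}\Var(T)\ge\Var(\Phi_a)$. Dividing by $n^s$ and letting $n\to\infty$ proves the claim.
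\end{proof}

\begin{thebibliography}{99}

\bibitem[Barthe et al., 2005]{BCR}
Barthe, F., Cattiaux, P., \& Roberto, C. (2005). Concentration for independent random variables with heavy tails. \emph{Applied Mathematics Research eXpress}, 2005(2), 39--60.

\bibitem[Bobkov \& Houdr\'e, 1996]{BH96}
Bobkov, S. G., \& Houdr\'e, C. (1996). Variance of Lipschitz functions and an isoperimetric problem for a class of product measures. \emph{Bernoulli}, 2(3), 249--255.

\bibitem[Bobkov \& Houdr\'e, 1997]{BH97}
Bobkov, S. G., \& Houdr\'e, C. (1997). Isoperimetric constants for product probability measures. \emph{The Annals of Probability}, 25(1), 184--205.

\bibitem[Cattiaux et al., 2010]{CGGR}
Cattiaux, P., Gozlan, N., Guillin, A., \& Roberto, C. (2010). Functional inequalities for heavy tailed distributions and application to isoperimetry. \emph{Electronic Journal of Probability}, 15, 346--385.

\bibitem[Efron \& Stein, 1981]{ES}
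Efron, B., \& Stein, C. (1981). The jackknife estimate of variance. \emph{The Annals of Statistics}, 9(3), 586--596.

\bibitem[Feng, 2026]{Feng}
Feng, S. (2026). Variance bounds in product measures without exponential tails. arXiv:2601.15450.

\bibitem[Fresen, 2022]{Fresen}
Fresen, D. J. (2022). Variations and extensions of the Gaussian concentration inequality, Part II. arXiv:2203.12523.

\bibitem[Gozlan et al., 2015]{GRS}
Gozlan, N., Roberto, C., \& Samson, P.-M. (2015). From dimension free concentration to the Poincar\'e inequality. \emph{Calculus of Variations and Partial Differential Equations}, 52, 899--925.

\bibitem[Shioya, 2026]{Shioya}
Shioya, T. (2026). Observable diameter of product measures with a power-type interior zero. arXiv:2610.35889.

\bibitem[Tanguy, 2017]{Tanguy}
Tanguy, K. (2017). Non-asymptotic variance bounds and deviation inequalities by optimal transport. arXiv:1708.08620.

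\end{thebibliography}
\end{document}
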